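# On the Double Descent Peak in Ridgeless Regression as a Rank Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Holzmüller's distribution-independent lower bound on the error that label noise causes in ridgeless regression with $n$ samples and $p$ features. The known proof uses different arguments on the two sides of the interpolation threshold. We derive both bounds from one elementary fact, the Welch bound: a matrix with unit diagonal and small rank has large off-diagonal entries. In each regime, the weights that the estimator gives to the labels can be arranged into such a matrix, of rank at most $|n-p|+1$. The proof needs no Schur complements, Sherman–Morrison formula, leverage scores, eigenvalue comparisons or Jensen's inequality. It is self-contained and gives the whole theorem, including the intermediate inequalities and the equality cases.

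## 1 Introduction

The test error of many learning methods peaks when the model is just large enough to fit the training data, a pattern named "double descent" by Belkin et al. (2019). For ridgeless linear regression, the peak has been computed exactly for Gaussian features (Breiman & Freedman, 1983; Belkin et al., 2020) and asymptotically for features with independent components (Hastie et al., 2022). Holzmüller (2021, Theorem 3) showed that it occurs whenever the feature matrix almost surely has full rank. With noise variance at least $\sigma^2$, the expected error due to noise is at least

$$\sigma^2\,\frac{\min\{n,p\}}{|n-p|+1}.$$

The only proof of this theorem that we know of is the original one. After a standard variance computation, it combines three arguments:

1. For $p\ge n$, it reduces to whitened features by inverting a matrix, dropping a projection from the inverse, and comparing eigenvalues with the Courant–Fischer–Weyl theorem.
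2. Still for $p\ge n$, it expresses the diagonal of the inverse Gram matrix through Schur complements, computes their means from independence and isotropy, and applies Jensen's inequality.
3. For $p\le n$, it follows Mourtada (2022, Corollary 1). The Sherman–Morrison formula turns the error into a function of a leverage score, the mean leverage is computed, and Jensen's inequality is applied again.

We fix notation in Sections 2 and 3. Our contributions are the following:

- In Section 4, we replace arguments 2 and 3 by one inequality and two dimension counts. The denominator $|n-p|+1$ enters as a bound on a rank in both regimes. We replace argument 1 by a single identity that holds for all $n$ and $p$.
- In Section 5, we compare the two proofs. We also note that the rank argument applies to a fixed finite data set.

The inequality that we use is classical. It goes back to Welch (1974) for Gram matrices, and Alon (2009) surveys its uses in combinatorics. A version for non-symmetric matrices is stated, for example, by Borobia et al. (2026, Theorem 1). Barak et al. (2011) combine it with a matrix of linear dependencies to bound the dimension of point configurations, and our matrix for $p\le n$ is of that kind. We are not aware of an earlier application to the double descent peak.

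We keep three ideas from the regression literature. Treating the test point symmetrically with the training points is taken from Mourtada (2022). The subspace orthogonal to $n-1$ samples appears in Holzmüller's proof. The optimality of the whitened interpolator, which underlies our whitening step, is due to Muthukumar et al. (2020, Theorem 1). Ghosh & Belkin (2022) give a different elementary argument that also covers approximate interpolation, but for interpolators it yields $\sigma^2n/p$, which misses the peak.

Appendix A lists the properties of the pseudoinverse that we use, and Appendix B contains the complete proof.

## 2 Setting and Notation

Let $(x_1,y_1),\dots,(x_n,y_n),(x,y)$ be i.i.d. in $\mathbb R^d\times\mathbb R$, and let $\phi:\mathbb R^d\to\mathbb R^p$ be a measurable feature map. Write $z_i:=\phi(x_i)$ and $z:=\phi(x)$. The matrix $Z\in\mathbb R^{n\times p}$ has rows $z_1,\dots,z_n$, and $\mathbf y:=(y_1,\dots,y_n)^\top$. Whenever they are defined, we use the second moment matrix and the whitened features

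$$\Sigma:=\mathbb E\,zz^\top,\qquad w:=\Sigma^{-1/2}z,\qquad W:=Z\Sigma^{-1/2}.$$

**Notation.** The Moore–Penrose pseudoinverse of $A$ is $A^+$, and $\|A\|_F^2:=\operatorname{tr}(A^\top A)$. An $n\times p$ matrix has *full rank* if its rank is $\min\{n,p\}$. Expectations of nonnegative quantities may be infinite, and $0\cdot\infty:=0$.

## 3 Linear Regression as a Weighted Sum of Labels

The ridgeless prediction at $z$ is

$$f_{Z,\mathbf y}(z):=z^\top Z^+\mathbf y=\sum_{i=1}^n a_i(Z,z)\,y_i,\qquad a(Z,z):=(Z^+)^\top z\in\mathbb R^n .$$

We call $a_1,\dots,a_n$ the *weights*. The part of the expected excess risk that is due to label noise is

$$\mathcal E_{\mathrm{Noise}}:=\mathbb E\Big(f_{Z,\mathbf y}(z)-\mathbb E\big[f_{Z,\mathbf y}(z)\,\big|\,Z,z\big]\Big)^2 .$$

Here we condition on the features, as Holzmüller does in proving his theorem. To condition on the inputs instead, read (NOI) below with $x$ in place of $z$; the proof is the same.

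If $\Sigma$ exists, integrating out the independent test point gives

$$\mathbb E\|a(Z,z)\|_2^2=\mathbb E\operatorname{tr}\big((Z^+)^\top zz^\top Z^+\big)=\mathbb E\operatorname{tr}\big((Z^+)^\top\Sigma Z^+\big).\tag{1}$$

## 4 The Lower Bound

The result to be proved is the following.

**Theorem 1** (Holzmüller, 2021, Theorem 3). *Let $n,p\ge1$ and suppose that*

- (INT) $\mathbb E y^2<\infty$,
- (NOI) $\operatorname{Var}(y|z)\ge\sigma^2$ *almost surely,*
- (MOM) $\mathbb E\|z\|_2^2<\infty$,
- (COV) $\Sigma$ *is invertible,*
- (FRK) $Z$ *has full rank almost surely.*

*For $p\ge n$,*

$$\mathcal E_{\mathrm{Noise}}\overset{\mathrm{(I)}}{\ge}\sigma^2\,\mathbb E\operatorname{tr}\big((Z^+)^\top\Sigma Z^+\big)\overset{\mathrm{(II)}}{\ge}\sigma^2\,\mathbb E\operatorname{tr}\big((WW^\top)^{-1}\big)\overset{\mathrm{(IV)}}{\ge}\sigma^2\frac{n}{p+1-n},$$

*and for $p\le n$,*

$$\mathcal E_{\mathrm{Noise}}\overset{\mathrm{(I)}}{\ge}\sigma^2\,\mathbb E\operatorname{tr}\big((Z^+)^\top\Sigma Z^+\big)\overset{\mathrm{(III)}}{=}\sigma^2\,\mathbb E\operatorname{tr}\big((W^\top W)^{-1}\big)\overset{\mathrm{(V)}}{\ge}\sigma^2\frac{p}{n+1-p}.$$

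*The displayed inverses exist almost surely. Equality in* (NOI) *gives equality in* (I). *There is equality in* (II) *when $n=p$, and when $\Sigma=\lambda I_p$ with $\lambda>0$.*

The substance of the theorem is a statement about the weights alone.

**Proposition 2** (Size of the weights). *Under* (FRK),

$$\mathbb E\|a(Z,z)\|_2^2\ \ge\ \frac{\min\{n,p\}}{|n-p|+1}.$$

To prove it, we consider several training sets at once, any two of which differ in one sample. We collect their weights in a square matrix with ones on the diagonal.

- For $p\le n$, we predict each of $n+1$ samples from the others. Every row of the matrix is then a linear dependency among the samples, and these dependencies form a space of dimension $n+1-p$.
- For $p\ge n$, we keep $n-1$ samples and vary the last one. Every row of the matrix then lists values of a linear function that vanishes on the kept samples, and these functions form a space of dimension $p+1-n$.

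In both cases the rank is at most $|n-p|+1$, so the Welch bound (Lemma B.1) forces the weights to be large.

## 5 What Does the Proof Need?

The following table compares our proof with the one in Appendix F of Holzmüller (2021).

| Claim | Original proof | This proof |
|---|---|---|
| (I) | Conditional variance | The same |
| (II), (III) | Two computations; Courant–Fischer–Weyl for (II) | One identity, Eq. (2) |
| (IV) | Schur complement, its mean, Jensen; $n=1$ separately | Lemma B.1 and a dimension count |
| (V) | Sherman–Morrison, mean leverage, Jensen | Lemma B.1 and a dimension count |

Lemma B.1 is one application of the Cauchy–Schwarz inequality. Apart from symmetry, the proof of Proposition 2 uses only that $Z^+$ is a left or right inverse of $Z$, so no entry of an inverse matrix is computed. The one added device is a set of $N$ auxiliary samples for $p\ge n$, with $N\to\infty$ in an explicit fraction.

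The inequality behind Lemma B.1 holds for every realization of the samples. Probability is needed only to see that the off-diagonal entries have the same second moment, and exchangeability suffices for this.

**Remark 3** (Fixed data sets). Fix $m>n$ vectors in $\mathbb R^p$, any $n$ of which form a matrix of full rank, and draw $z_1,\dots,z_n,z$ from them uniformly without replacement. Running the proof of Proposition 2 on a random ordering of these vectors, with $N=m-n+1$ in Step 2.2, gives

$$\mathbb E\|a(Z,z)\|_2^2\ge\frac{p}{n+1-p}\quad(p\le n),\qquad \mathbb E\|a(Z,z)\|_2^2\ge\frac{n}{p+1-n}\cdot\frac{m-p}{m-n}\quad(p\ge n).$$

Thus the peak already appears when one averages over the train–test splits of a single data set.

## Appendix A: Matrix Facts

Let $A\in\mathbb R^{n\times p}$ have full rank. If $p\ge n$, then $AA^\top$ is invertible and $A^+=A^\top(AA^\top)^{-1}$. If $p\le n$, then $A^\top A$ is invertible and $A^+=(A^\top A)^{-1}A^\top$. These formulas give:

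- **(P1)** If $p\ge n$, then $AA^+=I_n$ and $\|A^+\|_F^2=\operatorname{tr}((AA^\top)^{-1})$. If $p\le n$, then $A^+A=I_p$ and $\|A^+\|_F^2=\operatorname{tr}((A^\top A)^{-1})$.
- **(P2)** $AA^+$ and $A^+A$ are the orthogonal projections onto the column space and the row space of $A$, and $A^+AA^+=A^+$.
- **(P3)** Permuting the rows of $A$ permutes the columns of $A^+$ in the same way.

## Appendix B: Proofs for Section 4

**Lemma B.1** (Welch bound). *Let $N\ge2$, and let $M$ be a random real $N\times N$ matrix that almost surely has unit diagonal and rank at most $r$. If $\mathbb E M_{jl}^2=t$ for all $j\ne l$, then*

$$t\ge\frac{N-r}{r(N-1)}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the column space of $M$, so that $\Pi M=M$ and $\|\Pi\|_F^2=\operatorname{rank}M$. By Cauchy–Schwarz,

$$N^2=(\operatorname{tr}\Pi M)^2\le\|\Pi\|_F^2\,\|M\|_F^2\le r\,\|M\|_F^2 .$$

Taking expectations gives $N^2\le r\big(N+N(N-1)t\big)$. ∎

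### Proof of Proposition 2

**Step 1: Symmetry.** Put $r:=|n-p|+1$. By (P3), the $n$ weights $a_i(Z,z)$ have a common second moment $t$, so $\mathbb E\|a(Z,z)\|_2^2=nt$. Each of the next two steps uses finitely many independent copies of $z$. By (FRK), we may assume that any $n$ of them form a matrix of full rank.

**Step 2.1: The case $p\le n$.** Let $N:=n+1$. Let $\widetilde Z$ have as rows independent copies $z_1,\dots,z_N$ of $z$, and let $Z_j$ be $\widetilde Z$ without row $j$. Since $Z_j^+Z_j=I_p$,

$$z_j^\top-a(Z_j,z_j)^\top Z_j=0 .$$

Define row $j$ of $M$ to be $-a(Z_j,z_j)^\top$ with a $1$ inserted at position $j$. The display says that $M\widetilde Z=0$. As $\widetilde Z$ has rank $p$, we get $\operatorname{rank}M\le N-p=r$.

Each pair $(Z_j,z_j)$ is distributed as $(Z,z)$, so the off-diagonal entries of $M$ have second moment $t$. Lemma B.1 gives $nt\ge p/r$.

**Step 2.2: The case $p\ge n$.** Let $N\ge2$ and take independent copies $z_1,\dots,z_{n-1},u_1,\dots,u_N$ of $z$. Let $Z_j$ have rows $z_1,\dots,z_{n-1},u_j$, let $b_j$ be the last column of $Z_j^+$, and define

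$$M_{jl}:=b_j^\top u_l=a_n(Z_j,u_l).$$

Since $Z_jZ_j^+=I_n$, we have $M_{jj}=1$ and $b_j\perp z_1,\dots,z_{n-1}$. All the $b_j$ therefore lie in one subspace of dimension $p-(n-1)=r$, so $\operatorname{rank}M\le r$.

For $j\ne l$, the pair $(Z_j,u_l)$ is distributed as $(Z,z)$, so $\mathbb EM_{jl}^2=t$. Applying Lemma B.1 and letting $N\to\infty$ gives $nt\ge n/r$. ∎

### Proof of Theorem 1

By (COV) and (FRK), $W$ almost surely has full rank, so the stated inverses exist.

**Step 1: Noise.** Given $(Z,z)$, the labels $y_i$ are independent with variances $\operatorname{Var}(y_i|z_i)$, which are almost surely finite by (INT). Hence

$$\mathcal E_{\mathrm{Noise}}=\mathbb E\sum_{i=1}^n a_i(Z,z)^2\operatorname{Var}(y_i|z_i)\ge\sigma^2\,\mathbb E\|a(Z,z)\|_2^2,$$

with equality if (NOI) is an equality. By Eq. (1), this is (I).

**Step 2: Whitening.** Let $B:=\Sigma^{1/2}Z^+$, so that $\|B\|_F^2=\operatorname{tr}((Z^+)^\top\Sigma Z^+)$. The matrices $Z$ and $W$ have the same column space, so $WB=ZZ^+=WW^+$ by (P2). Multiplying on the left by $W^+$ yields

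$$W^+=(W^+W)\,B.\tag{2}$$

Since $W^+W$ is an orthogonal projection, $\|W^+\|_F\le\|B\|_F$. Moreover, $W^+=B$ if $p\le n$, because then $W^+W=I_p$. The same holds if $\Sigma=\lambda I_p$, because then both matrices equal $\sqrt\lambda\,Z^+$. By (P1), this proves (II), (III) and both equality cases of (II).

**Step 3: The explicit bounds.** The whitened features satisfy (FRK) and $\mathbb E\,ww^\top=I_p$. Applying Eq. (1) and Proposition 2 to them gives

$$\mathbb E\|W^+\|_F^2=\mathbb E\|a(W,w)\|_2^2\ge\frac{\min\{n,p\}}{|n-p|+1}.$$

By (P1), this is (IV) for $p\ge n$ and (V) for $p\le n$. ∎
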